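# UNIQUENESS OF LAGRANGE MULTIPLIERS IN STATE-CONSTRAINED OPTIMAL CONTROL OF THE STATIONARY NAVIER-STOKES EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed optimal control of the stationary Navier-Stokes equations with no-slip boundary conditions is considered in two and three dimensions. The velocity is required to lie everywhere in a fixed closed convex set $K$ containing the origin in its interior. The adjoint equation determines the multiplier of this constraint only up to a gradient. It is proved that the multiplier is nevertheless unique for all data if and only if $K$ has no vertex. For arbitrary $K$ of this kind, it is unique unless the velocity equals a vertex of $K$ on a set of positive measure. No smoothness of $K$ is assumed. Uniqueness is also shown for speed constraints with a continuous positive bound.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded domain with $\mathcal C^2$ boundary $\Gamma$, and let $\alpha,\nu>0$ and $z_d\in\mathbf L^2(\Omega)$. We study the Lagrange multipliers of the problem

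$$(\mathcal P)\qquad\begin{cases}\min\ J(y,u)=\dfrac12\displaystyle\int_\Omega|y-z_d|^2\,dx+\dfrac\alpha2\int_\Omega|u|^2\,dx\\[2mm] \text{subject to}\quad-\nu\Delta y+(y\cdot\nabla)y+\nabla p=u,\quad \operatorname{div}y=0\ \text{ in }\Omega,\\ \phantom{\text{subject to}}\quad y|_\Gamma=0,\quad y\in C.\end{cases}$$

Except in Section 5, the constraint set is

$$C=\{v\in\mathbf C_0(\Omega):v(x)\in K\text{ for all }x\in\Omega\},$$

where $K\subset\mathbb R^d$ is closed and convex and contains the ball $\{|\eta|\le r_0\}$ for some $r_0>0$. A *vertex* of $K$ is a point whose normal cone has nonempty interior.

De los Reyes and Griesse [6] proved the existence of a measure-valued multiplier $\mu$ for $(\mathcal P)$. Under a coercivity condition, they also proved the Lipschitz stability of the state, the control and the adjoint state. They point out that their argument leaves the uniqueness of $\mu$ open, because divergence-free fields are not dense in $\mathbf C_0(\Omega)$. The matter has a practical side: $\mu$ is read as the local price of the constraint, and this reading is ambiguous if part of $\mu$ can be moved into the adjoint pressure. We ask for which sets $K$ this can happen.

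For scalar elliptic equations with unconstrained distributed control, the states are dense in $C_0(\Omega)$, so the adjoint state determines the multiplier constructed in [4]. In finite dimensions, uniqueness for all objectives is equivalent to linear independence of the active constraint gradients [15]. For incompressible flow, error estimates for state-constrained problems are given in [7, 12]. We are not aware of an earlier uniqueness criterion for the multiplier of a pointwise velocity constraint.

The difference of two multipliers is the derivative of a function of bounded variation, and we study the level surfaces of this function. If $K$ is a ball and everything is smooth, the velocity is a calibration [10] of these surfaces. They would then be closed minimal surfaces, which do not exist. For general $K$ the surfaces are merely rectifiable, and the edges, faces and vertices of $K$ each require a separate argument.

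Several tools come from earlier work. The auxiliary Lemma 2.2 adapts the difference quotient method of Frehse [9], and its scalar counterpart for control problems is due to Casas, Mateos and Vexler [5]. Lemma 3.2 is a commutator argument in the manner of DiPerna and Lions [8]; see [3] for the transport of surfaces by Lipschitz fields. For the edges of $K$ we use a theorem of Alberti [1]. Liouville theorems for divergence-free fields with values in a cone, related to our treatment of vertices, can be found in [11].

Our main results are

- (*i*) Theorem 4.1, by which two multipliers can differ only where the velocity equals a vertex of $K$, and coincide if this set has measure zero.
- (*ii*) Theorem 4.3, where for every $K$ with a vertex a problem is constructed that has a unique global solution and infinitely many multipliers.
- (*iii*) Theorem 5.1, which gives uniqueness for speed constraints with a continuous positive bound.

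For example, a speed limit combined with a bound on backward flow gives $K=\{|\eta|\le1,\ \eta_1\ge-\frac12\}$. The multiplier is then always unique if $d=3$, but not if $d=2$.

Section 2 recalls the optimality system and provides the regularity we need. Section 3 contains the analysis of the level surfaces. Uniqueness, stability and non-uniqueness are treated in Section 4, and space-dependent bounds in Section 5.

## 2. Optimality System

We follow the notation of [6, 14]. The space $\mathcal V$ consists of the smooth, compactly supported, divergence-free fields on $\Omega$. Its closures in $\mathbf H^1_0(\Omega)$ and $\mathbf L^2(\Omega)$ are $V$ and $H$, and $\mathcal W=\mathbf H^2(\Omega)\cap V$. We write $\mathbf M(\Omega)=\mathbf C_0(\Omega)'$ and $c(u,v,w)=((u\cdot\nabla)v,w)$. The normal cone of $K$ at $\eta$ is $N_K(\eta)$, and $\mathcal H^k$ is the Hausdorff measure. Standard facts on $BV$ functions, sets of finite perimeter and disintegration are taken from [2].

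A feasible pair $(y,u)\in\mathcal W\times H$ is called *stationary* if, with $\lambda=\alpha u$, there exists $\mu\in\mathbf M(\Omega)$ such that

$$-\nu(\lambda,\Delta w)+c(y,w,\lambda)+c(w,y,\lambda)=(z_d-y,w)-\int_\Omega w\cdot d\mu\quad\text{for all }w\in\mathcal W,\tag{2.1}$$

$$\int_\Omega(\bar y-y)\cdot d\mu\le0\quad\text{for all }\bar y\in C.\tag{2.2}$$

Every such $\mu$ is called a *multiplier*. We extend $y$ by zero to a continuous divergence-free field on $\mathbb R^d$.

By [6, Theorem 4.7], a local solution is stationary if it satisfies a linearized Slater condition and $u$ belongs to a certain ball $U_{\rm ad}=\{\|u\|<c_\Omega\nu^2\}$. The Slater condition holds here, because the linearized control-to-state map is onto $\mathcal W$ and $(1-t)y\in\operatorname{int}C$ for $0<t\le1$. Our uniqueness results apply to all stationary pairs, whether or not $u\in U_{\rm ad}$.

**Lemma 2.1.** *Every multiplier has the form $\mu=\xi|\mu|$, where $\xi\in N_K(y)$ and $\xi\cdot y\ge r_0$ hold $|\mu|$-a.e. In particular, $\mu$ has compact support in $\Omega$.*

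*Proof.* Insert $\bar y=y+\varphi(\eta-y)$ in (2.2), with $\varphi\in C_c(\Omega;[0,1])$ and $\eta$ in a countable dense subset of $K$. This gives $\xi\in N_K(y)$. Since $r_0\xi\in K$, we get $\xi\cdot y\ge r_0$. □

For $w\in\mathcal V$ we may test the state equation with $\Delta w$ and substitute the result in (2.1). By de Rham's theorem,

$$\alpha\nu^2\Delta^2y+\nabla\varpi+\mu=f\quad\text{in }\mathcal D'(\Omega),\tag{2.3}$$

where $\varpi\in H^{-1}_{\rm loc}(\Omega)$ and

$$\langle f,w\rangle=\alpha\nu((y\cdot\nabla)y,\Delta w)-c(y,w,\lambda)-c(w,y,\lambda)+(z_d-y,w).$$

Since $(y\cdot\nabla)y\in\mathbf H^1(\Omega)$ and $\lambda\in\mathbf L^2(\Omega)$, we have $f\in\mathbf H^{-1}(\Omega)$.

**Lemma 2.2.** *If $(y,u)$ is stationary, then $y\in\mathbf H^3_{\rm loc}(\Omega)\subset\mathbf C^1(\Omega)$. If $d=3$, every multiplier satisfies*

$$\int|\varphi|\,d|\mu|\le c\,\|\varphi\|_{H^1(\mathbb R^3)}\quad\text{for all }\varphi\in C_c^\infty(\mathbb R^3).\tag{2.4}$$

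*Proof.* Outside $Z=\operatorname{supp}\mu$ we have $\Delta\varpi=\operatorname{div}f$. Hence $\varpi\in L^2_{\rm loc}$ and $y\in\mathbf H^3_{\rm loc}$ in $\Omega\setminus Z$. Take $\zeta\in C_c^\infty(\Omega)$ equal to one near $Z$ and set $\hat y=\zeta y$. Then

$$\alpha\nu^2\Delta^2\hat y+\nabla(\zeta\varpi)+\mu\in\mathbf H^{-1}(\mathbb R^d).$$

We test with $w=|h|^{-2}(2\hat y-\hat y(\cdot+h)-\hat y(\cdot-h))$ for small $h\in\mathbb R^d$. Lemma 2.1 gives $\int w\cdot d\mu\ge0$. The pressure term stays bounded, since $\operatorname{div}\hat y=y\cdot\nabla\zeta\in H^2$ is supported away from $Z$. Thus the difference quotients satisfy $\|\Delta D_h\hat y\|^2\le c(1+\|\Delta D_h\hat y\|)$, and $\hat y\in\mathbf H^3(\mathbb R^d)$.

Now let $d=3$, $x_0\in Z$ and $e=y(x_0)/|y(x_0)|$. Choose a smooth cutoff $\chi\ge0$, equal to one near $x_0$, on whose support $\xi\cdot e\ge c_0>0$. By the first part and $\zeta\varpi\in H^{-1}$, we have $\chi\mu+\nabla(\chi\zeta\varpi)\in\mathbf H^{-1}$.

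Put $L=I+R\,e\otimes e$ and consider the measure $m(x)=L(\chi\mu)(Lx)$. It differs from a compactly supported $g\in\mathbf H^{-1}$ by the gradient of a compactly supported distribution. For large $R$, the measure $m$ and its mollifications $m_\varepsilon$ take values in a convex cone around $e$ whose unit vectors satisfy $a\cdot a'\ge\frac23$. For such vectors the Stokeslet $\mathbb S(x)=\frac1{8\pi|x|}\big(I+\frac{x\otimes x}{|x|^2}\big)$ obeys

$$a\cdot\mathbb S(x)a'\ge\frac{3\,a\cdot a'-1}{16\pi|x|}\ge\frac1{16\pi|x|}.$$

Convolution with $\mathbb S$ annihilates gradients, so

$$\iint\frac{|m_\varepsilon(x)|\,|m_\varepsilon(x')|}{16\pi|x-x'|}\,dx\,dx'\le\int m_\varepsilon\cdot\mathbb S*m_\varepsilon=\int g_\varepsilon\cdot\mathbb S*g_\varepsilon\le c.$$

Therefore $e\cdot m\in H^{-1}$, and so $\chi\,e\cdot\mu\in H^{-1}$. This measure dominates $c_0\chi|\mu|$. Testing it with $|\varphi|$ and covering $Z$ by finitely many neighborhoods proves (2.4). □

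## 3. Level Surfaces

Let $\mu,\mu'$ be multipliers for the same stationary pair, and set $T=\mu-\mu'$. By (2.1) and Lemma 2.1, $T$ is curl-free in $\mathbb R^d$ and has compact support in $\Omega$. Hence $T=Dq$ for a compactly supported $q\in BV(\mathbb R^d)$. The direction of $T$ lies in $\operatorname{span}N_K(y)$ at $|T|$-almost every point.

By the coarea formula, almost every level set $E=\{q>s\}$ has finite perimeter and satisfies

$$D1_E=n\,\mathcal H^{d-1}|_\Sigma,\qquad n\in\operatorname{span}N_K(y)\ \text{ a.e. on }\Sigma.\tag{3.1}$$

Here $\Sigma\subset\operatorname{supp}T$ is the reduced boundary and $n$ is the inner unit normal. On $\Sigma$, integrals and the words "a.e." refer to $\mathcal H^{d-1}$.

Write $M=\nabla y$, so that $Me=\partial_ey$. If $\xi\in N_K(y(x))$, then $\xi\cdot y$ attains its maximum at $x$. Thus

$$\xi^TM=0\ \text{ for all }\xi\in N_K(y),\qquad n^TM=0\ \text{ a.e. on }\Sigma.\tag{3.2}$$

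Consequently, $M$ restricts to an endomorphism $A$ of the tangent space $n^\perp$, and $\operatorname{tr}A=\operatorname{div}y=0$. The aim of this section is the following result.

**Proposition 3.1.** *For almost every level $s$, we have $A=0$ a.e. on $\Sigma$.*

For $d=2$ this follows from $\operatorname{tr}A=0$. For the rest of the section, let $d=3$.

### 3.1. An Integral Identity.

We use the precise representative of $\nabla M\in H^1_{\rm loc}$, which is defined $\mathcal H^2$-a.e. Since $|T|$ vanishes on $\mathcal H^2$-null sets, (2.4) shows that $H^1(\mathbb R^3)$ maps continuously into $L^1(|T|)$. Translates of $\nabla M$ and difference quotients of $M$ converge in $H^1_{\rm loc}$. By the coarea formula, there is therefore a sequence $\varepsilon\to0$ such that, for almost every level, $\nabla M\in L^1(\Sigma)$ and

$$\int_\Sigma\int_{|w|<1}\Big(|\nabla M(z+\varepsilon w)-\nabla M(z)|+\Big|\frac{M(z+\varepsilon w)-M(z)}\varepsilon-\partial_wM(z)\Big|\Big)\,dw\,d\mathcal H^2(z)\to0.\tag{3.3}$$

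We fix such a level. Let $B^\xi=\sum_i\xi_i\nabla^2y_i$ and $B=B^n$. Two facts will be used repeatedly.

**(F1)** A.e. on $\Sigma$, the matrix $B^\xi$ is negative semidefinite for all $\xi\in N_K(y)$. In particular, $t\cdot B^\xi t=0$ implies $B^\xi t=0$. Indeed, the second difference quotients of $\xi\cdot y$ at a maximum point are nonpositive. Those of $y$ converge in $H^1_{\rm loc}$, hence $\mathcal H^2$-a.e. along a subsequence.

**(F2)** If $\Phi$ is of class $C^1$, the equation $\Phi(y,M)=0$ may be differentiated in tangential directions a.e. on the subset of $\Sigma$ where it holds. Indeed, up to a null set $\Sigma$ is covered by countably many $C^1$ surfaces. On each of them $M$ is locally of class $H^1$, and its tangential derivatives are given by the trace of $\nabla M$.

By a *test function* we mean $F(x,n)=\Phi(x,y(x),M(x),n)$, where $\Phi$ is of class $C^1$ and $n\in S^2$. We write $\nabla_xF$ for the total gradient at fixed $n$, and $\nabla_nF\in n^\perp$ for the gradient on the sphere.

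**Lemma 3.2.** *For every test function $F$ and all $e,k\in\mathbb R^3$,*

$$\int_\Sigma\big[Me\cdot\nabla_xF-(\nabla_nF+Fn)\cdot Be\big]=0,\tag{3.4}$$

$$\int_\Sigma\big[M(n\times k)\cdot\nabla_xF-\nabla_nF\cdot B(n\times k)\big]=0.\tag{3.5}$$

*Proof.* Let $\rho$ be the standard mollifier, which is positive on the open unit ball. Set $p_\varepsilon=\rho_\varepsilon*D1_E$, and $n_\varepsilon=p_\varepsilon/|p_\varepsilon|$ where $p_\varepsilon\neq0$. Put $\beta(x,p)=|p|F(x,p/|p|)$. Then $\nabla_p\beta$ is homogeneous of degree zero in $p$ and equals $\nabla_nF+Fn$ at $p=n$.

The field $X=Me$ is divergence-free, and $\beta(\cdot,p_\varepsilon)$ is an $H^1$ function with compact support in $\Omega$. Hence

$$\int_{\{p_\varepsilon\ne0\}}|p_\varepsilon|\,X\cdot\nabla_xF(x,n_\varepsilon)\,dx+\int_{\{p_\varepsilon\ne0\}}\nabla_p\beta(x,n_\varepsilon)\cdot(X\cdot\nabla)p_\varepsilon\,dx=0.\tag{3.6}$$

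Since $p_\varepsilon$ is a gradient and $X\cdot n=0$ on $\Sigma$,

$$(X\cdot\nabla)p_\varepsilon(x)=\int_\Sigma\nabla\rho_\varepsilon(x-z)\,\big[(X(x)-X(z))\cdot n(z)\big]\,d\mathcal H^2(z).$$

Moreover, $|p_\varepsilon(x)|=\int_\Sigma\rho_\varepsilon(x-z)\,n_\varepsilon(x)\cdot n(z)\,d\mathcal H^2(z)$. We insert both formulas in (3.6) and substitute $x=z+\varepsilon w$.

By De Giorgi's blow-up theorem, for $z\in\Sigma$ and $|w|<1$ the vector $\varepsilon p_\varepsilon(z+\varepsilon w)$ tends to a positive multiple of $n(z)$. Thus $n_\varepsilon(z+\varepsilon w)\to n(z)$. By (3.3) and dominated convergence, the first term in (3.6) tends to $\int_\Sigma X\cdot\nabla_xF$. The second tends to

$$\int_\Sigma\int\big(\nabla_p\beta(z,n)\cdot\nabla\rho(w)\big)(w\cdot Be)\,dw\,d\mathcal H^2(z)=-\int_\Sigma\nabla_p\beta\cdot Be.$$

This proves (3.4). To obtain (3.5), apply (3.4) to $(n\times k)_jF$ with $e=e_j$ and sum over $j$. The additional term $F\sum_j(k\times e_j)\cdot Be_j$ vanishes because $B$ is symmetric. □

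### 3.2. Edges.

The sets $\mathcal N_\pm=\{(\eta,\xi)\in K\times S^2:\pm\xi\in N_K(\eta)\}$ are closed and disjoint. Let $\mathcal O$ be the complement of their union in $\mathbb R^3\times S^2$. We split $\Sigma$ into $\Sigma_+$, $\Sigma_-$ and $\Sigma_0$, according to whether $(y,n)$ belongs to $\mathcal N_+$, $\mathcal N_-$ or $\mathcal O$.

By (3.1), $\dim N_K(y)\ge2$ a.e. on $\Sigma_0$. We use the following result of Alberti [1]; see also [13]. *The set of points of a closed convex subset of $\mathbb R^3$ at which the normal cone has dimension at least two is covered, up to an $\mathcal H^1$-null set, by countably many embedded $C^2$ arcs.*

**Lemma 3.3.** *A.e. on $\Sigma_0$ we have $M^2=0$ and $Bt=0$ for all $t\perp n$.*

*Proof.* By (3.2), $M$ has rank at most one on $\Sigma_0$. Since it is trace-free, $M^2=0$. Where $M=0$, the second claim follows from (F2).

Elsewhere $M=\tau\otimes g$, where the unit vector $\tau$ spans $N_K(y)^\perp$ and $\tau\cdot g=\tau\cdot n=0$. Differentiating the $2\times2$ minors of $M$ by (F2), we get

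$$b\cdot B^\xi t=0\quad\text{for all }\xi\perp\tau,\ b\perp g,\ t\perp n.\tag{3.7}$$

If $A=0$, then $g$ is parallel to $n$ and we may take $b=t$. By (F1), $B^\xi t=0$ for $\xi\in N_K(y)$, and (3.1) gives $Bt=0$.

It remains to consider $\Sigma_1=\Sigma_0\cap\{A\ne0\}$. There we put $t=n\times\tau$, so that $g\cdot t\ne0$. By (3.7), $\tau\cdot B^\xi\tau=0$, and so $B\tau=0$ as before. Also by (3.7), $Bt$ is parallel to $g$. It therefore suffices to show that $t\cdot Bt=0$.

Apply (3.5) to $F=\varphi(y)\psi(n)$, where $\operatorname{supp}\varphi\times\operatorname{supp}\psi\subset\mathcal O$. In view of what has been proved and of $(n\times k)\cdot t=k\cdot\tau$, we obtain

$$\int_{\Sigma_1}\varphi(y)\,(k\cdot\tau)\,(t\cdot Bt)\,\nabla\psi(n)\cdot t=0.\tag{3.8}$$

For fixed $\psi$, this extends to all bounded Borel functions $\varphi$ vanishing outside the open set $\{\eta:\{\eta\}\times\operatorname{supp}\psi\subset\mathcal O\}$.

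The tangential derivative $A$ vanishes a.e. on the preimage under $y$ of an $\mathcal H^1$-null set. By Alberti's theorem, it is thus enough to treat $\Sigma'=\Sigma_1\cap y^{-1}(\gamma)$ for a $C^2$ arc $\gamma$. We may assume that $\gamma\subset\{G=0\}$, where $G\in C^2(\mathbb R^3;\mathbb R^2)$ has a derivative of rank two along $\gamma$. Let $\kappa$ be the curvature vector of $\gamma$.

By (F2), $\nabla G(y)A=0$ a.e. on $\Sigma'$. Hence we may take $\tau=\tau(y)$ to be the unit tangent of $\gamma$, and $\nabla G(y)M=0$ a.e. on $\Sigma'$. Differentiating once more gives

$$\nabla^2G(y)(Mt,Mt)+\nabla G(y)\,\nabla^2y(t,t)=0.$$

Along $\gamma$ we have $\nabla^2G(\tau,\tau)+\nabla G\,\kappa=0$. So $\nabla^2y(t,t)-(g\cdot t)^2\kappa(y)$ is parallel to $\tau$. Together with (F1), this yields

$$t\cdot Bt=(g\cdot t)^2\,n\cdot\kappa(y),\qquad\xi\cdot\kappa(y)\le0\ \text{ for all }\xi\in N_K(y).\tag{3.9}$$

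Let $\omega$ be the image of the finite measure $(g\cdot t)^2\mathcal H^2|_{\Sigma'}$ under $(y,n)$, and disintegrate it into probability measures $\omega_\eta$ with respect to the first variable. For almost every $\eta$, the measure $\omega_\eta$ is concentrated on the part of the unit circle in $\tau(\eta)^\perp$ outside $\pm N_K(\eta)$. This part consists of two open arcs, each with one endpoint in $N_K(\eta)$ and the other in $-N_K(\eta)$.

In (3.8), take $k=e_j$, replace $\varphi$ by $\varphi1_\gamma\tau_j$ and sum over $j$. Let $\psi$ run through countable dense subsets of $C_c^1(U)$, with $U$ in a countable base of $S^2$. We find that, for almost every $\eta$, the measure $(n\cdot\kappa(\eta))\,\omega_\eta$ has zero derivative on each of the two arcs. On each arc it therefore equals a constant $c$ times arc length.

By (3.9), the function $n\mapsto n\cdot\kappa(\eta)$ vanishes somewhere on the closure of the arc, so its reciprocal is not integrable there. Since $\omega_\eta$ is finite, $c=0$. Thus $n\cdot\kappa(y)=0$ a.e. on $\Sigma'$, and (3.9) gives $t\cdot Bt=0$. □

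**Lemma 3.4.** *A.e. on $\Sigma$ we have $Bt=0$ for all $t\perp n$. Moreover, for every test function $F$ and every $e\in\mathbb R^3$,*

$$\int_{\Sigma_+}Me\cdot\nabla_xF=0.\tag{3.10}$$

*Proof.* Choose smooth $\chi_j:\mathbb R^3\times S^2\to[0,1]$, equal to one near $\mathcal N_+$ and to zero near $\mathcal N_-$, which converge pointwise to $1_{\mathcal N_+}$. Apply (3.4) to $\chi_j(y,n)F$. The derivatives of $\chi_j$ contribute

$$F\,(\nabla_\eta\chi_j\cdot M^2e-\nabla_n\chi_j\cdot Be).$$

This vanishes on $\Sigma_\pm$ by construction and on $\Sigma_0$ by Lemma 3.3. Letting $j\to\infty$, we see that (3.4) holds with $\Sigma_+$ in place of $\Sigma$.

The choice $F=n\cdot e$ now gives $\int_{\Sigma_+}e\cdot Be=0$. By (F1), $B=0$ a.e. on $\Sigma_+$, and (3.10) follows. In the same way, $B=0$ a.e. on $\Sigma_-$. □

### 3.3. Faces.

Flat faces of $K$ lead to a problem in the plane.

**Lemma 3.5.** *Let $K'\subset\mathbb R^2$ be closed and convex, $w:\mathbb R^2\to\mathbb R^2$ Lipschitz, $S\subset\mathbb R^2$ bounded and measurable, and $U'\subset\mathbb R^2$ open. Suppose that*

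1. *$w\in K'$ on $\overline S$, $w\in\partial K'$ on $\overline S\setminus U'$, and $\operatorname{div}w=0$ a.e. on $S$;*
2. *$1_S$ is a.e. constant on each component of $U'$;*
3. *the rows of $1_S\nabla w$ are curl-free.*

*Then $\nabla w=0$ a.e. on $S\cap U'$.*

*Proof.* Inclusions are understood up to null sets. Fix a component $D\subset S$ of $U'$. Call $S'$ admissible if $D\subset S'\subset S$ and $S'$ has properties (2) and (3). Decreasing countable intersections of admissible sets are admissible. Choosing successively admissible subsets whose measure is within $1/j$ of the infimum, we obtain a minimal admissible set $S'$.

Let $\tilde w$ be the Lipschitz map with $\nabla\tilde w=1_{S'}\nabla w$ and $\tilde w=w$ on $D$. Put $z=w-\tilde w$. At almost every point, $\nabla z$ or $\nabla\tilde w$ vanishes. Hence $\psi(z)\nabla\tilde w$ is curl-free for every $\psi\in C_c^1(\mathbb R^2)$, and by approximation also for $\psi=1_{\{0\}}$. Moreover, $z$ is constant on each component of $U'$ contained in $S'$. Thus $S'\cap\{z=0\}$ is admissible, and minimality gives $\tilde w=w$ a.e. on $S'$.

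The function $\operatorname{dist}(\tilde w,K')$ vanishes a.e. on $S'$, and $\nabla\tilde w=0$ a.e. elsewhere. Its gradient is therefore zero a.e., so $\tilde w\in K'$ everywhere.

Let $x_0$ be a point of maximal norm in the support of $1_{S'}dx$. By (2), $x_0\notin U'$. On $\{|x|\ge|x_0|\}$ the map $\tilde w$ is thus equal to the constant $\eta=w(x_0)\in\partial K'$. The field $\tilde w-\eta$ is divergence-free with compact support, so it has mean zero. If $k$ is an outer unit normal of $K'$ at $\eta$, then $k\cdot(\tilde w-\eta)\le0$, and hence $k\cdot(\tilde w-\eta)=0$. The other component is then constant along lines orthogonal to $k$ and vanishes too. So $w$ is constant on $D$. □

**Lemma 3.6.** *We have $\det A=0$ a.e. on $\Sigma$.*

*Proof.* On $\Sigma_0$ this follows from $M^2=0$. Replacing $E$ by its complement exchanges $\Sigma_+$ and $\Sigma_-$, so it suffices to treat $\Sigma_+$. There $y\in K_n$, where $K_\xi=\{\eta\in K:\xi\in N_K(\eta)\}$ is the face with outer normal $\xi$.

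Disintegrate $\mathcal H^2|_{\Sigma_+}$ with respect to $n$ into measures $m_\xi$. By (3.10), for almost every $\xi$ we have $\int Me\cdot\nabla\psi\,dm_\xi=0$ for all $e$ and all $\psi\in C^1$. Suppose that $K_\xi$ is contained in a line. Then there is a unit vector $k\perp\xi$ such that $k\cdot\eta$ has a constant value $c$ on $K_\xi$. Replacing $\psi$ by $(k\cdot y-c)\psi$, we get $k^TM^2=0$ $m_\xi$-a.e. If $A$ were invertible, the range of $M^2$ would be $\xi^\perp$, which contains $k$. Hence $\det A=0$ $m_\xi$-a.e.

There remain the two-dimensional faces, of which there are at most countably many. Fix one of them, $K_\xi$. Its relative boundary is $\mathcal H^2$-null, so $\det A=0$ a.e. on the preimage of this boundary by the area formula. Consider the open set

$$U=\{x:y(x)\in\operatorname{int}K\cup\operatorname{relint}K_\xi\}.$$

In $U$, the measure $D1_E$ is parallel to $\xi$. Locally, $1_E$ is therefore a function of $\xi\cdot x$ with finitely many jumps, and $\Sigma\cap U$ lies in countably many planes $\Pi=\{\xi\cdot x=h\}$. Fix such a plane and set

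$$S=\{x\in\Sigma_+\cap\Pi:n(x)=\xi\},\qquad U'=U\cap\Pi.$$

Let $K'$ and $w$ be the projections of $K_\xi$ and $\zeta y|_\Pi$ onto $\xi^\perp$, where $\zeta\in C_c^\infty(\Omega)$ equals one near $\operatorname{supp}T$. Then (1) and (2) of Lemma 3.5 hold.

To verify (3), use (3.10) with $F=\varphi(n,n\cdot x)\psi(x)$. The derivative of $\varphi$ drops out by (3.2). Letting $\varphi$ tend to the indicator function of the point $(\xi,h)$, we find $\int_SMe\cdot\nabla\psi=0$. In coordinates on $\Pi$, this says that $\operatorname{div}(1_S\partial_jw)=0$ for $j=1,2$. Since $\partial_1w_1=-\partial_2w_2$ on $S$, these two equations are exactly (3). Lemma 3.5 gives $A=0$ a.e. on $S\cap U$. □

*Proof of Proposition 3.1.* By Lemma 3.6, $\operatorname{tr}M^2=-2\det A=0$ a.e. on $\Sigma$. By (F2), $\operatorname{tr}(M\partial_tM)=0$ for $t\perp n$.

At a point where $A\ne0$, choose an orthonormal basis in which $e_1$ spans $\ker A=\operatorname{range}A$ and $e_3=n$. Then $M_{12}\neq0$, and the only other entries of $M$ that can be nonzero are $M_{13}$ and $M_{23}$. For $l=1,2$, Lemma 3.4 gives $\partial_lM_{3j}=0$ for all $j$. Hence

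$$0=\operatorname{tr}(M\partial_lM)=M_{12}\,\partial_lM_{21}=M_{12}\,\partial_1M_{2l}.$$

It follows that $(\partial_1M)t$ is parallel to $e_1$ for every $t\perp n$.

Fix $k\in\mathbb R^3$ and put $Y=M(n\times k)$ and $\dot Y=(\partial_YM)(n\times k)$. We have just shown that $\dot Y$ is parallel to $Y$, and clearly $|\dot Y|\le|k||Y||\nabla M|$. Apply (3.5) to $F=x\cdot Y(|Y|^2+\delta^2)^{-1/2}$. The term containing $B$ vanishes by Lemma 3.4, and we obtain

$$\int_\Sigma\frac{|Y|^2}{(|Y|^2+\delta^2)^{1/2}}=-\int_\Sigma\frac{\delta^2\,x\cdot\dot Y}{(|Y|^2+\delta^2)^{3/2}}.$$

The integrand on the right is bounded by $c|\nabla M|\in L^1(\Sigma)$ and tends to zero pointwise as $\delta\to0$. Thus $Y=0$ a.e. Taking $k$ in a basis of $\mathbb R^3$ gives $A=0$ a.e. □

## 4. Uniqueness and Stability of the Multiplier

### 4.1. Uniqueness.

The vertices of $K$ form an at most countable set, because the interiors of their normal cones are disjoint. We define

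$$P(y)=\{x\in\Omega:y(x)\text{ is a vertex of }K\}.$$

**Theorem 4.1.** *Let $K\subset\mathbb R^d$, $d\in\{2,3\}$, be closed and convex with $0\in\operatorname{int}K$. Let $\mu,\mu'$ be multipliers for a stationary pair $(y,u)$ of $(\mathcal P)$. Then $\mu=\mu'$ on $\Omega\setminus P(y)$, and*

$$\mu-\mu'=Dq\quad\text{for some }q\in BV(\mathbb R^d)\text{ with }q=0\text{ a.e. outside }P(y).$$

*In particular, the multiplier is unique if $P(y)$ has Lebesgue measure zero. It is always unique if $K$ has no vertex.*

*Proof.* Let $T=Dq$ be as in Section 3. For $\varphi\in C^1(\mathbb R^d)$, Proposition 3.1 shows that $\nabla(\varphi\circ y)$ is parallel to $n$ on almost every level surface. Hence $\varphi(y)D1_E$ is curl-free. Integrating over the levels, we see that $\varphi(y)T$ is curl-free. By approximation this holds for all bounded Borel functions $\varphi$. Taking Fourier transforms,

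$$\theta_j\int\varphi(y)e^{-i\theta\cdot x}\,dT_l=\theta_l\int\varphi(y)e^{-i\theta\cdot x}\,dT_j\quad\text{for all }\theta\in\mathbb R^d.\tag{4.1}$$

Let $K_0$ be the set of points of $K$ that are not vertices. Choose a Borel unit vector field $\tau$ on $K_0$ with $\tau(\eta)\perp N_K(\eta)$. Then $\tau(y)\cdot T=0$ on $y^{-1}(K_0)$. In (4.1), take $\varphi=\tau_j/(\theta\cdot\tau)$ on $K_0\cap\{|\theta\cdot\tau|>\delta\}$ and $\varphi=0$ elsewhere. Summing over $j$ and letting $\delta\to0$ gives

$$\int_{\{y\in K_0,\ \theta\cdot\tau(y)\ne0\}}e^{-i\theta\cdot x}\,dT=0.$$

By Fubini's theorem, the set $\{y\in K_0,\ \theta\cdot\tau(y)=0\}$ is $|T|$-null for almost every $\theta$. So the restriction of $T$ to $y^{-1}(K_0)$ has zero Fourier transform, and $T$ is concentrated on $P(y)$.

For each vertex $v$, the measure $1_{\{y=v\}}T$ is curl-free. It therefore equals $Dq_v$ for a compactly supported $q_v\in BV(\mathbb R^d)$, and $q=\sum_vq_v$. Since $D|q_v|$ is also concentrated on $\{y=v\}$,

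$$\operatorname{div}\big(|q_v|(y-v)\big)=(y-v)\cdot D|q_v|=0.$$

It follows that $\int|q_v|(y-v)\,dx=0$. For $\xi\in\operatorname{int}N_K(v)$ there is $c>0$ with $\xi\cdot(y-v)\le-c|y-v|$ everywhere. Hence $q_v=0$ a.e. outside $\{y=v\}$. □

The next result adds the multiplier to the variables whose stability is established in [6, Theorem 5.5].

**Corollary 4.2.** *Let $(y_k,u_k)$ be stationary for data $(\nu_k,\alpha_k,z_{d,k})$ converging to $(\nu,\alpha,z_d)$ in $(0,\infty)^2\times\mathbf L^2(\Omega)$, and let $\mu_k$ be any associated multipliers. Suppose that $(y_k,u_k)\to(y,u)$ in $\mathcal W\times\mathbf L^2(\Omega)$ and that $P(y)$ has measure zero. Then $\mu_k$ converges weakly-∗ in $\mathbf M(\Omega)$ to the unique multiplier of $(y,u)$.*

*Proof.* Lemma 2.1 and (2.1) with $w=y_k$ give $r_0\|\mu_k\|_{\mathbf M(\Omega)}\le\int y_k\cdot d\mu_k\le c$. Since $y_k\to y$ uniformly, every weak-∗ cluster point satisfies (2.1)–(2.2). By Theorem 4.1 there is only one. □

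### 4.2. Non-Uniqueness.

**Theorem 4.3.** *Let $K$ be as in Theorem 4.1 and suppose that it has a vertex. For every sufficiently large $\nu$ there is $\alpha_0>0$ with the following property. For each $\alpha\in(0,\alpha_0)$ there exists $z_d\in\mathbf L^2(\Omega)$ such that $(\mathcal P)$ has a unique global solution $(y,u)$, the control $u$ belongs to $U_{\rm ad}$, and the set of multipliers is infinite-dimensional.*

*Proof.* We first construct $y_0\in\mathcal V\cap C$ which equals the vertex $v$ on a ball. Choose coordinates $x=(x',x_d)$ with $v=|v|e_d$, and set

$$\delta=\frac{r_0}{2|v|},\qquad t=|x'|+\delta|x_d|,\qquad\phi=\min\{1,\max\{0,1-\delta\log t\}\}.$$

The field

$$\tilde y=|v|\Big(-\frac{\partial_d\phi\;x'}{d-1},\ \ \phi+\frac{x'\cdot\nabla'\phi}{d-1}\Big)$$

is divergence-free in the sense of distributions, has compact support and equals $v$ near the origin. Almost everywhere on $\{0<\phi<1\}$,

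$$\tilde y=(\phi-\vartheta)v+b,\qquad\vartheta=\frac{\delta|x'|}{(d-1)t}\le\delta,\qquad|b|=\delta\vartheta|v|.$$

If $\phi\ge\vartheta$, this is a convex combination of $v$ and the vector $b/(1-\phi+\vartheta)$, whose norm is at most $r_0$. Otherwise $|\tilde y|\le2\delta|v|=r_0$. So $\tilde y\in K$ a.e. Rescaling and translating the argument and mollifying, we obtain $y_0\in\mathcal V\cap C$, supported in a ball $D_1\Subset\Omega$ and equal to $v$ on a smaller ball $D_0$.

Next we correct $y_0$ so that the associated control belongs to $\mathcal V$. Let $\mathcal S:\mathbf L^2(\Omega)\to\mathcal W$ be the Stokes solution operator with unit viscosity. For $w\in\mathcal W$, let $a(w)$ be the Biot-Savart vector potential of its extension by zero, or its stream function if $d=2$. Take $\zeta\in C_c^\infty(\Omega)$ equal to one on $D_1$. The operator $\mathcal Rw=w-\operatorname{curl}(\zeta a(w))$ is bounded on $\mathcal W$, and $\mathcal Rw=0$ on $D_1$. For large $\nu$, the contraction principle gives a solution of

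$$y=y_0+\nu^{-1}\mathcal Rw_1,\qquad w_1=-\mathcal S\big((y\cdot\nabla)y\big),$$

with $\|y-y_0\|_{\mathcal W}\le c/\nu$. Then $y=y_0$ on $D_1$ and $|y|\le r_0$ elsewhere, so $y\in C$. Repeated use of interior regularity shows that $y$ is smooth in $\Omega$. It solves the state equation with

$$u=-\nu\Delta y_0+\Delta\operatorname{curl}(\zeta a(w_1))\in\mathcal V.$$

As $\|u\|\le c\nu$, we have $u\in U_{\rm ad}$ for large $\nu$.

Finally, choose $\xi\in\operatorname{int}N_K(v)$ and put $\lambda=\alpha u$, $\mu=\xi1_{D_0}dx$ and

$$z_d=y+\xi1_{D_0}-\nu\Delta\lambda-(y\cdot\nabla)\lambda+(\nabla y)^T\lambda.$$

Then $\mu$ is a multiplier. So is $\mu+\nabla\psi\,dx$ for every $\psi\in C_c^\infty(D_0)$ with sufficiently small gradient. For any feasible $(\bar y,\bar u)$ and $w=\bar y-y$, the state equations and (2.1) give

$$J(\bar y,\bar u)-J(y,u)=\frac12\|w\|^2+\frac\alpha2\|\bar u-u\|^2-\int_\Omega w\cdot d\mu-c(w,\lambda,w).$$

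By (2.2), the right-hand side is at least $(\frac12-\alpha\|\nabla u\|_{L^\infty})\|w\|^2+\frac\alpha2\|\bar u-u\|^2$. Since $u$ does not depend on $\alpha$, the pair $(y,u)$ is the unique global solution for small $\alpha$. □

Theorems 4.1 and 4.3 together show that the multiplier is unique for all data if and only if $K$ has no vertex.

## 5. Space-Dependent Bounds

If the bounds depend on $x$ or are imposed only on part of the domain, (3.2) is no longer available. Uniqueness persists for speed constraints, including the set $C_2$ of [6] with zero lower bound and continuous positive upper bound.

**Theorem 5.1.** *Let $Q$ be a symmetric positive semidefinite matrix, $b\in C(\overline\Omega)$ positive, $\widetilde\Omega\subset\Omega$, and*

$$C=\{v\in\mathbf C_0(\Omega):v\cdot Qv\le b^2\text{ on }\widetilde\Omega\}.$$

*Then every stationary pair of $(\mathcal P)$ has exactly one multiplier.*

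*Proof.* We may assume that $\widetilde\Omega$ is closed in $\Omega$. By (2.2), every multiplier $\mu$ is supported on the compact set $Z=\{x\in\widetilde\Omega:y\cdot Qy=b^2\}$. If $w\in\mathbf C_0(\Omega)$ satisfies $w\cdot Qy=0$ on $Z$ and $\varepsilon>0$, then $y+t(\pm w-\varepsilon y)\in C$ for small $t>0$. Hence $\int w\cdot d\mu=0$, so $\mu$ is parallel to $Qy$.

Let $\Phi$ be the standard fundamental solution of $\Delta^3$, a multiple of $|x|^3$ if $d=3$ and of $|x|^4\log|x|$ if $d=2$. The kernel $\mathbb B=(\Delta I-\nabla^2)\Phi$ is locally Lipschitz. The field $y+(\alpha\nu^2)^{-1}\mathbb B*\mu$ is divergence-free and satisfies (2.3) without the measure and with another pressure. As in Lemma 2.2, it belongs to $\mathbf H^3_{\rm loc}(\Omega)$. Therefore $y$ is locally Lipschitz.

Write the difference of two multipliers as $Dq$. For almost every level set $E$ of $q$, the measure $D1_E$ is supported on $Z$ and parallel to $Qy$. Near $x_0\in Z$, choose coordinates such that $(Qy)_d\ne0$. The Lipschitz fields

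$$X_i=e_i-\frac{(Qy)_i}{(Qy)_d}\,e_d,\qquad i<d,$$

satisfy $X_i\cdot D1_E=0$. Thus $X_i\cdot\nabla(\rho_\varepsilon*1_E)\to0$ in $L^1$ near $x_0$, and $1_E$ is a.e. invariant under their local flows $\Phi^i$.

Consider the bi-Lipschitz chart $(s,t)\mapsto\Phi^1_{s_1}\circ\dots\circ\Phi^{d-1}_{s_{d-1}}(x_1+te_d)$. By Fubini's theorem, for almost every base point $x_1$ near $x_0$, the function $1_E$ depends only on $t$ in this chart. Being of bounded variation, it has finitely many jumps. So near $x_0$ the support of $D1_E$ is a finite union of disjoint Lipschitz graphs, on each of which $n\cdot e_d$ has a constant sign.

Consequently $n=\sigma\,Qy/|Qy|$, where the sign $\sigma$ is locally constant on $\operatorname{supp}D1_E$. Then $\sigma D1_E$ is curl-free, so it is the gradient of a compactly supported $BV$ function. Since $y$ is divergence-free,

$$0=\int\sigma\,y\cdot dD1_E=\int_\Sigma\frac{b^2}{|Qy|}\,d\mathcal H^{d-1}.$$

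Hence almost every level surface is a null set, and $Dq=0$. □

For componentwise bounds depending on $x$, in contrast, uniqueness can fail even when the active set has measure zero.

**Example.** Let $D\Subset\Omega$ be a ball, $\mathbf 1=(1,\dots,1)$ and $\mu=\varepsilon\mathbf 1\,\mathcal H^{d-1}|_{\partial D}$. Let $\lambda\in V$ solve $\nu(\nabla\lambda,\nabla w)=-\int w\cdot d\mu$ for all $w\in V$. For small $\varepsilon>0$, the control $u=\lambda/\alpha$ belongs to $U_{\rm ad}$. Denote its state by $y$ and put

$$z_d=y-(y\cdot\nabla)\lambda+(\nabla y)^T\lambda,\qquad y_a=y-\mathbf 1,\qquad y_b=y+\operatorname{dist}(\cdot,\partial D)\,\mathbf 1.$$

Then $(y,u)$ is stationary for $C=\{v\in\mathbf C_0(\Omega):y_a\le v\le y_b\}$, and the active set is $\partial D$. Each of the measures $\mu+sD1_D$ with $|s|\le\varepsilon$ is a multiplier.

## References

[1] G. Alberti. On the structure of singular sets of convex functions. *Calculus of Variations and Partial Differential Equations*, 2:17–27, 1994.

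[2] L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

[3] P. Bonicatto, G. Del Nin, and F. Rindler. Existence and uniqueness for the transport of currents by Lipschitz vector fields. arXiv:2303.03218, 2023.

[4] E. Casas. Control of an elliptic problem with pointwise state constraints. *SIAM Journal on Control and Optimization*, 24(6):1309–1318, 1986.

[5] E. Casas, M. Mateos, and B. Vexler. New regularity results and improved error estimates for optimal control problems with state constraints. *ESAIM: Control, Optimisation and Calculus of Variations*, 20(3):803–822, 2014.

[6] J. C. de los Reyes and R. Griesse. State-constrained optimal control of the three-dimensional stationary Navier-Stokes equations. *Journal of Mathematical Analysis and Applications*, 343:257–272, 2008.

[7] J. C. de los Reyes, C. Meyer, and B. Vexler. Finite element error analysis for state-constrained optimal control of the Stokes equations. *Control and Cybernetics*, 37(2):251–284, 2008.

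[8] R. J. DiPerna and P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. *Inventiones Mathematicae*, 98:511–547, 1989.

[9] J. Frehse. Zum Differenzierbarkeitsproblem bei Variationsungleichungen höherer Ordnung. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, 36:140–149, 1971.

[10] R. Harvey and H. B. Lawson. Calibrated geometries. *Acta Mathematica*, 148:47–157, 1982.

[11] G. P. Leonardi and G. Saracco. Rigidity and trace properties of divergence-measure vector fields. arXiv:1708.01393, 2017.

[12] D. Leykekhman, B. Vexler, and J. Wagner. A priori error estimates for optimal control problems governed by the transient Stokes equations and subject to state constraints pointwise in time. arXiv:2407.20702, 2024.

[13] U. Menne and M. Santilli. A geometric second-order-rectifiable stratification for closed subsets of Euclidean space. *Annali della Scuola Normale Superiore di Pisa, Classe di Scienze (5)*, 19:1185–1198, 2019.

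[14] R. Temam. *Navier-Stokes Equations, Theory and Numerical Analysis*. North-Holland, Amsterdam, 1984.

[15] G. Wachsmuth. On LICQ and the uniqueness of Lagrange multipliers. *Operations Research Letters*, 41(1):78–80, 2013.
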